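# A Critical Design Density for Nonparametric Regression with Spatially Correlated Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In random design, the variance of a kernel smoother contains an independent-error term however the errors are correlated. We ask whether any estimator can avoid it. The errors are values of a stationary Gaussian field whose range is comparable with the design spacing, and the target is a Hölder regression function at a point. For isotropic correlation in two or more dimensions, the answer depends on the volume of the error spectrum. If the design density is below the volume on which the spectral density is locally bounded away from zero, the minimax rate is the slower of the independent-error rate and the rate for a continuously observed surface. If the spectrum is compact and the design density exceeds its volume, the sample attains the rate of the whole surface. Given the design density and the smoothness class, a single estimator attains both rates without knowing the correlation. In one dimension the first conclusion holds when the spectral density vanishes to at most finite order at the origin, but fails in general.

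*Some key words:* Correlated errors; Landau density; Minimax rate; Poisson process; Random design.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent points of $\mathbb R^d$ with density $f$, and let the responses satisfy

$$Y_i=m(X_i)+e_i,\qquad E(e_i\mid X)=0,\qquad \operatorname{cov}(e_i,e_j\mid X)=\sigma^2\rho\{n^{1/d}(X_i-X_j)\},\tag{1}$$

where $X=(X_1,\dots,X_n)$, $m$ is smooth and $\rho$ is a correlation function. The scaling keeps the range of the correlation comparable with the distance between neighbouring design points.

For $d=1$ and integrable $\rho$, De Brabanter et al. (2018) showed that the local polynomial estimator with bandwidth $h$ has asymptotic variance proportional to

$$\frac{\sigma^2}{nh}\Big\{\rho_c+\frac1{f(x)}\Big\},\qquad \rho_c=\int\rho(t)\,dt.\tag{2}$$

They proposed a choice of $h$ that needs no model for $\rho$, and pointed to spatial data as the main extension. Bandwidth selection in the spatial case is treated by Francisco-Fernández & Opsomer (2005) and Liu & Kong (2025); Opsomer et al. (2001) give a review. The first term in (2) belongs to the error process. The second is what independent errors would produce, and it remains when $\rho_c=0$. These papers study particular smoothers, so they leave open whether the second term is intrinsic to the problem.

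Results on rates concern other models. On a regular grid, long memory slows estimation (Hall & Hart, 1990; Wang, 1996) and antipersistence accelerates it (Beran & Feng, 2002). For random designs with errors correlated along the index $i$, Yang (2001) found the minimax rate to be the slower of the independent-error rate and a rate determined by the dependence. There, nearby design points typically carry almost unrelated errors, unlike in (1).

Sampling theory suggests that more may be possible in (1). Landau (1967) proved that stable sampling of band-limited functions requires a density at least equal to the volume of the spectrum. On the line, Poisson samples above the Nyquist rate determine a band-limited process (Beutler, 1966; Marvasti, 1986). However, random designs have arbitrarily large holes and are not sets of stable sampling (Bass & Gröchenig, 2010), and the usual stability bounds need logarithmic oversampling (Bass & Gröchenig, 2013; Sonnleitner & Ullrich, 2023). Random designs also have arbitrarily dense clusters, which might reveal $m$ with great precision.

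We show that, for isotropic Gaussian errors and $d\ge2$, neither holes nor clusters affect the rate. For spectra with a well-defined volume $W$, in the sense of § 2, the independent-error rate cannot be beaten where $f<W$. Where $f>W$, the sample attains the same rate as observation of the whole surface. No summability of $\rho$ or regular behaviour of its spectrum at the origin is assumed. For $d=1$, rare clusters can change the rate, and the corresponding statement is false.

## 2. MINIMAX RISK AND ASSUMPTIONS

We estimate $m(x_0)$. For $s,L>0$, put $p=\lceil s\rceil-1$. Let $\Sigma$ be the class of functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,p$ are bounded by $L$, those of order $p$ being Hölder continuous with exponent $s-p$ and constant $L$. The conditional minimax risk is

$$R_n=\inf_{\hat m}\sup_{m\in\Sigma}E\big[\{\hat m-m(x_0)\}^2\mid X\big],$$

where $\hat m$ may depend on $f$, $\sigma$ and $\rho$. We write $R_n\asymp_p r_n$ if both $R_n/r_n$ and $r_n/R_n$ are $O_p(1)$.

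Define the spectral measure $\mu$ by $\sigma^2\rho(t)=\int e^{2\pi i\omega\cdot t}\mu(d\omega)$. Let $U$ be the open set of frequencies having a neighbourhood on which $\mu$ dominates a positive multiple of Lebesgue measure. With $|S|$ denoting volume, put

$$W_-=|U|,\qquad W_+=\begin{cases}|\operatorname{supp}\mu|,&\operatorname{supp}\mu\text{ compact},\\ \infty,&\text{otherwise}.\end{cases}$$

When these agree, we call their common value $W$ the volume of the spectrum. They agree for every example in § 5.

*Assumption 1.* The function $m$ belongs to $\Sigma$.

*Assumption 2.* The density $f$ is continuous and positive at $x_0$.

*Assumption 3.* The errors are $e_i=\xi(n^{1/d}X_i)$, where $\xi$ is a centred stationary Gaussian field, independent of $X$, with continuous covariance $\sigma^2\rho$ and $\sigma>0$.

*Assumption 4.* The set $U$ contains the boundary of a bounded open neighbourhood of the origin.

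Continuity of $\rho$ excludes a nugget effect. Assumption 4 is used only for a lower bound. It holds for every isotropic $\rho$ with $W_->0$, since $U$ then contains a sphere. It also holds whenever $U$ contains a punctured neighbourhood of the origin.

Finally, let

$$V_n(h)=\mu\{\omega:|\omega|\le(n^{1/d}h)^{-1}\},\qquad q_n=\inf_{0<h\le1}\{h^{2s}+V_n(h)\}.$$

The proofs below show that $q_n$ is the order of the minimax risk when the whole surface $m(x)+\xi(n^{1/d}x)$ is observed near $x_0$. They also give, under Assumptions 1–3 and for every $d$, the elementary bounds

$$R_n\ge c\,q_n,\qquad R_n=O_p\{q_n+n^{-2s/(2s+d)}\},\tag{3}$$

with $c>0$. The problem is to decide which bound is sharp.

## 3. MAIN THEORETICAL RESULTS

The proofs of the theorems are in the Supplementary Material, which follows the references.

**THEOREM 1.** *Let $d\ge2$ and let Assumptions 1–3 hold.*

(i) *If $f(x_0)<W_-$ and Assumption 4 holds, then $R_n\asymp_p q_n+n^{-2s/(2s+d)}$.*

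(ii) *If $f(x_0)>W_+$, then $R_n\asymp_p q_n$.*

Part (i) allows the errors to have no power at all at low frequencies. Part (ii) requires neither a logarithmic factor nor any fixed margin above the threshold.

**COROLLARY 1.** *Let $d\ge2$, let Assumptions 1–3 hold, and let $\rho$ be isotropic with $W_-=W_+=W$. Suppose that $\mu\{|\omega|\le t\}\asymp t^\beta$ as $t\to0$ for some $\beta>0$, or that this mass vanishes for small $t$, in which case put $\beta=\infty$. Then*

$$R_n\asymp_p n^{-\frac{2s}{d}\frac{\gamma}{2s+\gamma}},\qquad \gamma=\begin{cases}\min(\beta,d),&f(x_0)<W,\\ \beta,&f(x_0)>W,\end{cases}$$

*where $\gamma=\infty$ gives $n^{-2s/d}$.*

*Proof.* Balancing $h^{2s}$ and $(n^{1/d}h)^{-\beta}$ gives the order of $q_n$. The independent-error rate corresponds to $\gamma=d$. $\square$

The rates in Theorem 1 can be attained without prior knowledge of the correlation, even of which case applies.

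**THEOREM 2.** *Let $d\ge2$. The estimator $\hat m$ of § 4 depends only on the data and on $f,x_0,s,L$. Under the hypotheses of either part of Theorem 1, with $r_n$ the corresponding rate,*

$$\sup_{m\in\Sigma}\{\hat m-m(x_0)\}^2=O_p(r_n),$$

*where the supremum is taken with the design and the errors held fixed.*

On the line, part (i) of Theorem 1 needs a condition at the origin.

**THEOREM 3.** *Let $d=1$ and let Assumptions 1–3 hold.*

(i) *Suppose that $f(x_0)<W_-$ and that $\mu(d\omega)\ge c|\omega|^{2k}d\omega$ near the origin, for some $c>0$ and integer $k\ge1$. Then $R_n\asymp_p q_n+n^{-2s/(2s+1)}$.*

(ii) *Suppose that $\operatorname{supp}\mu$ is a finite union of compact intervals, has length $W>0$ and does not contain the origin. For each $\tau>0$ there is an $\epsilon>0$ such that $R_n=O_p(n^{-2s+\tau})$ whenever $f(x_0)>W-\epsilon$.*

Under the conditions of part (i), no estimator improves on the rate implied by (2), even if $\rho_c=0$. Under those of part (ii), almost the noiseless rate is available strictly below the threshold, which Theorem 1 rules out for isotropic errors in the plane.

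## 4. SPECTRUM AND BANDWIDTH SELECTION

From now on take $x_0=0$ and write $\langle t\rangle=1+|t|$. The spectrum of a function is the support of its distributional Fourier transform, where $\hat\phi(\omega)=\int\phi(t)e^{-2\pi i\omega\cdot t}dt$. Let $K$ be a real even Schwartz function such that $0\le\hat K\le1$, $\hat K=1$ near the origin and $\hat K=0$ outside the unit ball. Put $K_h(x)=h^{-d}K(x/h)$.

The default estimator is

$$\hat m_{0,h}=\frac1n\sum_{i:X_i\in\Omega_0}\frac{K_h(X_i)Y_i}{f(X_i)},$$

where $\Omega_0$ is a ball centred at the origin on which $f$ is bounded away from zero.

The other estimators reconstruct the surface before smoothing it. Let $S_1,S_2,\dots$ list the finite unions of closed rational cubes that contain the origin and have volume less than $f(0)$. Choose $\lambda_j$ and a centred ball $\Omega_j$ with $|S_j|<\lambda_j<\inf_{2\Omega_j}f$. Let $\mathcal F_j$ be the set of pairs $(\tilde m,\tilde\xi)$ such that $\tilde m\in\Sigma$, $\tilde\xi$ is a real function with spectrum in $S_j$ and $|\tilde\xi(t)|\le n\langle t\rangle$, and

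$$Y_i=\tilde m(X_i)+\tilde\xi(n^{1/d}X_i)\qquad(i=1,\dots,n).$$

This set is compact under locally uniform convergence. Define

$$\hat m_{j,h}=\max_{\mathcal F_j}\int_{\Omega_j}K_h(x)\{\tilde m(x)+\tilde\xi(n^{1/d}x)\}\,dx,$$

with value zero if $\mathcal F_j$ is empty.

Let $\hat\jmath$ be the first $j\in\{1,\dots,J_n\}$ with $\mathcal F_j\ne\emptyset$, or zero if there is none. The slowly increasing sequence $J_n$ is fixed in § S2. For $j=\hat\jmath$ and $h_k=2^{-k}$ $(k=0,\dots,n)$, let $I_k$ be the closed interval with centre $\hat m_{j,h_k}$ and half-length $(B_j+1)h_k^s$. Here $B_j$ is the bias constant in (S8), which does not depend on $\mu$. The estimator $\hat m$ is the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_k$, truncated to $[-L,L]$.

This last step is the intersection rule of Goldenshluger & Nemirovski (1997), with a known bias bound in place of a known standard error. The construction serves to establish attainability and is not offered as an efficient algorithm.

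## 5. EXAMPLES

The exponential, rational quadratic, Matérn and Gaussian correlations have $W=\infty$. So does the planar hole-effect model $\rho(t)=(1-|t|^2)\exp(-|t|^2)$, for which $\beta=4$. For this model the whole surface gives the rate $n^{-2s/(s+2)}$, but a random design gives only the independent-error rate $n^{-s/(s+1)}$.

The Bessel correlation $J_0(\alpha|t|)$ in the plane and the wave correlation $\sin(\alpha|t|)/(\alpha|t|)$ in three dimensions (Cressie, 1993) have their spectra on a sphere. Thus $W=0$ and $\beta=\infty$, and the rate is $n^{-2s/d}$, as if there were no errors.

If $\mu$ is uniform on a centred planar annulus of area $W$, both regimes occur. The rate jumps from $n^{-s/(s+1)}$ to $n^{-s}$ as $f(x_0)$ crosses $W$.

On the line, $\rho(t)=\cos(6\pi t)\{\sin(\pi t)/(\pi t)\}^2$ is integrable, with $\rho_c=0$ and $W=4$. It satisfies the short-range condition under which (2) was derived, and Theorem 3(ii) applies to it.

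## 6. DISCUSSION

The role of dimension has a simple explanation. Measured in design spacings, a region of radius $N$ lies on the wrong side of the threshold with probability at most of order $\exp(-cN^d)$. Such a region amplifies interpolation error, or information about $m$, by at most $\exp(CN)$. When $d\ge2$ the first factor always dominates. When $d=1$ the constants compete.

We do not treat the range $W_-\le f(x_0)\le W_+$, the lower bound without Assumption 4, or the exact exponent in Theorem 3(ii). The gains over the independent-error rate also depend on the absence of independent measurement error of fixed variance.

---

# Supplementary Material

## S1. PROOF OF THEOREM 1

Throughout, $\Lambda$ is a homogeneous Poisson process of intensity $\lambda$ on $\mathbb R^d$, and $Q_R=[-R,R]^d$. The norm and inner product of $L^2(\mathbb R^d)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For bounded measurable $S$, let $\mathcal P(S)$ be the space of $L^2$ functions whose Fourier transforms vanish off $S$. Let $\mathcal P_\Lambda(S)$ be its subspace of functions vanishing on $\Lambda$. Constants $c,C$ may change from line to line.

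We use three published results.

* *Mecke's formula* (Last & Penrose, 2017): $E\sum_{x\in\Lambda}g(x,\Lambda)=\lambda\int Eg(x,\Lambda\cup\{x\})\,dx$ for nonnegative or integrable $g$.
* *Mahler's (1962) inequality*: if a polynomial $P$ has degree at most $N$ in each of $d$ variables, and $|P|_1$ is the sum of its absolute coefficients, then the mean of $\log|P|$ on the unit torus is at least $\log|P|_1-dN\log2$.
* *Wu's (2000) inequality*: let $\Phi$ be an integrable functional of a Poisson process and put $\nabla_x\Phi=\Phi(\Lambda\cup\{x\})-\Phi(\Lambda)$. If $\nabla_x\Phi\le1$ and $\lambda\int(\nabla_x\Phi)^2dx\le v$, then $\operatorname{pr}(\Phi>E\Phi+r)\le\exp\{-(r/2)\log(1+r/v)\}$ for $r>0$.

Four lemmas precede the proof. The first rests on a stationary form of the usual leave-one-out identity for linear smoothers. Related completeness questions for determinantal processes were studied by Lyons (2003) and Ghosh (2015).

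**LEMMA A.** *Let $S$ be bounded and measurable, and put $\alpha_0(y)=\sup\{|F(y)|^2:F\in\mathcal P_\Lambda(S),\ \|F\|\le1\}$. Then*

$$E\alpha_0(0)=(|S|-\lambda)_+.\tag{S1}$$

*If $\lambda<|S|$, then almost surely:*

(a) *every finitely supported function on $\Lambda$ is the restriction of a member of $\mathcal P(S)$;*

(b) *the members of $\mathcal P(S)$ that vanish at all but finitely many points of $\Lambda$ are dense in $\mathcal P(S)$.*

*Proof.* For $\delta>0$, let $\mathcal H$ be the Hilbert space of those $F\in\mathcal P(S)$ for which

$$\|F\|_{\mathcal H}^2=\|F\|^2+\delta^{-1}\sum_{x\in\Lambda}|F(x)|^2\tag{S2}$$

is finite. Let $k_\Lambda$ be its reproducing kernel and put $\alpha_\delta(y)=k_\Lambda(y,y)\le|S|$. By weak compactness, $\alpha_\delta(y)$ decreases to $\alpha_0(y)$ as $\delta\downarrow0$.

The function $\Theta(x)=\int_Se^{2\pi i\omega\cdot x}d\omega$ belongs to $\mathcal H$ almost surely, since $E\sum_\Lambda|\Theta(x)|^2=\lambda|S|$. Reproducing its value at zero gives

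$$|S|=\alpha_\delta(0)+\delta^{-1}\sum_{x\in\Lambda}\Theta(x)k_\Lambda(0,x).$$

The sum is absolutely integrable by the Cauchy–Schwarz inequality. By Mecke's formula and stationarity, its expectation is

$$\lambda E\int\Theta(x)k_{\Lambda\cup\{0\}}(-x,0)\,dx=\lambda Ek_{\Lambda\cup\{0\}}(0,0).$$

Adding the point zero replaces $\alpha_\delta(0)$ by $\delta\alpha_\delta(0)/\{\alpha_\delta(0)+\delta\}$. Hence

$$|S|=E\alpha_\delta(0)+\lambda E\frac{\alpha_\delta(0)}{\alpha_\delta(0)+\delta}.\tag{S3}$$

In particular, $E\alpha_0(0)\ge|S|-\lambda$.

Suppose that $E\alpha_0(0)>0$. By ergodicity, $\mathcal P_\Lambda(S)\ne\{0\}$ almost surely. Its members are analytic, so $\alpha_0(y)>0$ for almost every $y$. Stationarity gives $\alpha_0(0)>0$ almost surely, and letting $\delta\downarrow0$ in (S3) gives $E\alpha_0(0)=|S|-\lambda$. This proves (S1).

Now let $\lambda<|S|$. Since $\alpha_0(0)>0$ almost surely, Mecke's formula shows that each $x\in\Lambda$ admits a function in $\mathcal P_{\Lambda\setminus\{x\}}(S)$ that is nonzero at $x$. This gives (a).

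The projection onto the closure of $\bigcup_R\mathcal P_{\Lambda\setminus Q_R}(S)$ is tail measurable, hence nonrandom. By stationarity it commutes with translations, so its range is $\mathcal P(S')$ for some $S'\subset S$. Then $\mathcal P_\Lambda(S)=\mathcal P_\Lambda(S')$, and (S1) forces $|S'|=|S|$. This gives (b). $\square$

The next lemma is deterministic. It turns a bound on a trace into a bound for an individual function, at a cost exponential in the side of a cube rather than in its volume. It is in the spirit of the Logvinenko–Sereda inequalities of Kovrijkine (2001).

**LEMMA B.** *Let $B$ be compact and $0<\epsilon\le1$. There are an integer $b\ge1$ and constants $\eta,C_1>0$, depending only on $B,\epsilon,d$, such that the following holds for all $a_1,M\ge1$ and all integers $N\ge N_0(a_1,M,d)$.*

*Let $A$ be an operator on $L^2$ with $0\le A\le I$ and $\operatorname{tr}(1_QA1_Q)\le\eta N^d$, where $Q=Q_{bN}$. Let $\phi$ have spectrum in $B$, with $|\phi(0)|=1$ and $|\phi(x)|\le M\langle x\rangle^{a_1}$. Then some $u$ with spectrum in $Q_\epsilon$ satisfies*

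$$|u(x)|\le e^{C_1N}\langle x\rangle^{-a_1-d},\qquad\|u\phi\|=1,\qquad\big(A(u\phi),u\phi\big)\le1/4.$$

*Proof.* Write $\operatorname{sinc}t=(\sin t)/t$. For polynomials $P$ of total degree at most $N$, put

$$w(x)=\prod_{i=1}^d\operatorname{sinc}\{\pi\epsilon x_i/(2N)\}^{4N},\qquad u_P(x)=P(x/N)w(x),\qquad G_P=u_P\phi.$$

Each $u_P$ has spectrum in $Q_\epsilon$. With $v=\max(1,|x|_\infty/N)$, we have $|P(x/N)|\le|P|_1v^N$ and $|w(x)|\le(\epsilon v)^{-4N}$. Choose $N_0$ so that $M\langle x\rangle^{a_1+d}\le(2v)^N$ for all $x$ and $N\ge N_0$. Then

$$M\langle x\rangle^{a_1+d}|u_P(x)|\le|P|_1(2\epsilon^{-4}v^{-2})^N.\tag{S4}$$

Thus $G_P\in\mathcal P(B+Q_\epsilon)$ and $\|1_{Q^c}G_P\|\le C_d|P|_1(2\epsilon^{-4}b^{-2})^N$.

The function $w\phi$ is entire and has modulus one at the origin. By subharmonicity in each variable, $\log|w\phi|$ has nonnegative mean on the torus $|z_1|=\dots=|z_d|=N$. Mahler's inequality therefore gives a point of this torus at which $|G_P(z)|\ge2^{-dN}|P|_1$. Fourier inversion gives $|G_P(z)|\le e^{CN}\|G_P\|$ there. Consequently

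$$\|G_P\|\ge e^{-C_0N}|P|_1,\tag{S5}$$

with $C_0$ depending only on $B,\epsilon,d$. Fix $b$ so large that $\|1_{Q^c}G_P\|\le\|G_P\|/4$ for all $P$ and $N$.

By (S5), the functions $G_P$ form a space of dimension at least $N^d/d!$. For an orthonormal basis $(G_i)$ of this space,

$$\sum_i\|A^{1/2}1_QG_i\|^2\le\operatorname{tr}(1_QA1_Q)\le\eta N^d.$$

Take $\eta=1/(16\,d!)$. Some $G_i$ then has $\|A^{1/2}1_QG_i\|\le1/4$, and hence $\|A^{1/2}G_i\|\le1/2$. The bound on the corresponding $u_P$ follows from (S4) and (S5). $\square$

**LEMMA C.** *Let $S$ be compact with $|S|<\lambda$, and let $a\ge1$. There are an exponent $k$ and almost surely finite variables $Z_y\le Z_0\langle y\rangle^k$, determined by $\Lambda$, such that*

$$|\phi(y)|\le Z_y\Big\{\sum_{x\in\Lambda}|\phi(x)|^2\langle x-y\rangle^{-2a}\Big\}^{1/2}$$

*for every $y$ and every $\phi=O(\langle x\rangle^a)$ with spectrum in $S$. If $d\ge2$, all moments of $Z_y$ are bounded uniformly in $y$.*

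*Proof.* Choose $\epsilon\le1$ such that $T=S+Q_\epsilon$ has volume below $\lambda$. Take $b,\eta,C_1$ from Lemma B with $B=S$, and put $\eta'=\eta/(4b)^d$.

Define $\mathcal H$ by (S2) with $T$ in place of $S$. Let $J:\mathcal H\to L^2$ be the inclusion, $A=JJ^*$ and $\alpha=\alpha_\delta$. Then $0\le A\le I$ and $\operatorname{tr}(1_QA1_Q)=\int_Q\alpha$ for every cube $Q$. We claim that $\delta$ can be chosen so that, for integers $R\ge1$,

$$\operatorname{pr}\Big(\int_{Q_R}\alpha>\eta'|Q_R|\Big)\le Ce^{-cR^d}.\tag{S6}$$

Let $\alpha^\ell(y)\ge\alpha(y)$ be computed from only those points within distance $\ell$ of $y$. By weak compactness and (S1), $\alpha^\ell(0)\to0$ almost surely as $\ell\to\infty$ and $\delta\to0$. Fix $\ell,\delta$ with $E\alpha^\ell(0)\le\eta'/2$. The integrals of $\alpha^\ell$ over unit lattice cubes are bounded, and they split into finitely many independent families. Hoeffding's inequality gives (S6).

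Let $D(y)$ denote the square root in the statement. It satisfies

$$D(x)\le\langle x-y\rangle^aD(y).\tag{S7}$$

Put $a_1=a+k$, with $k>d$ chosen below. For $z\in\mathbb Z^d$, let $N(z)$ be the least $N\ge N_0(a_1,1,d)$ for which $\int_{z+Q_{2bN}}\alpha\le\eta N^d$. By (S6), $\operatorname{pr}\{N(z)>N\}\le Ce^{-cN^d}$ for $N\ge N_0$.

Given $y$ and $\phi\ne0$, let $x^*$ maximize $|\phi(x)|\langle x-y\rangle^{-a_1}$, and normalize so that $|\phi(x^*)|=1$. Then $|\phi(x)|\le\langle x-x^*\rangle^{a_1}$. Choose $z\in\mathbb Z^d$ with $x^*\in z+Q_1$, and apply Lemma B, centred at $x^*$, with $N=N(z)$.

The resulting $G=u\phi$ has $\|G\|=1$ and $\|J^*G\|_{\mathcal H}\le1/2$. If $G\in\mathcal H$, then $1=(JG,G)\le\|G\|_{\mathcal H}/2$. So, whether or not $G\in\mathcal H$, we have $\sum_\Lambda|G(x)|^2\ge3\delta$. The bound on $u$ gives $1\le Ce^{C_1N(z)}D(x^*)$. By (S7) and the choice of $x^*$,

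$$|\phi(y)|\le\langle x^*-y\rangle^{-a-k}\le Z_yD(y),\qquad Z_y=C\sup_{z\in\mathbb Z^d}e^{C_1N(z)}\langle z-y\rangle^{-k}.$$

If $d\ge2$, then $e^{C_1N(z)}$ has all moments, and bounding the supremum by a sum finishes the proof. If $d=1$, it has a moment of some order $l>0$ that does not depend on $k$. Taking $k>1/l$ gives $EZ_0^l<\infty$. $\square$

*Annihilating weights.* Let $S'$ and $S''$ be disjoint compact sets with $|S'\cup S''|<\lambda$, and let $a>d$. Take a Schwartz function $\kappa$ for which $\int\kappa(x)e^{2\pi i\omega\cdot x}dx$ is zero near $S'$ and one near $S''$. By Lemma C, $|\int\phi\kappa|\le CZ_0D(0)$ for every $\phi=O(\langle x\rangle^{a-d})$ with spectrum in $S'\cup S''$. The Riesz representation theorem and the Cauchy–Schwarz inequality give weights $(\nu_x)_{x\in\Lambda}$ with

$$\sum_\Lambda|\nu_x|\langle x\rangle^{a-d}\le Z^*:=CZ_0\Big(\sum_\Lambda\langle x\rangle^{-2d}\Big)^{1/2}<\infty.$$

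They satisfy $\sum\nu_xe^{2\pi i\omega\cdot x}=1$ for $\omega\in S''$, and $\sum\nu_x\phi(x)=0$ for every $\phi=O(\langle x\rangle^{a-d})$ with spectrum in $S'$.

The last lemma is the key to the lower bound. Below the threshold, weights on $\Lambda$ cannot respond to low frequencies without also responding to the errors. Write $\|\zeta\|_y^2=\int|\zeta(x)|^2\langle x-y\rangle^{-2a}dx$.

**LEMMA D.** *Let $d\ge2$, $\lambda<W_-$ and $a\ge1$, and let Assumption 4 hold. There are Schwartz functions $\psi,\kappa_1,\kappa_2$, with $\hat\psi=1$ near the origin and $|\hat\kappa_i|^2d\omega\le C\mu(d\omega)$, and variables $Z_y$ with $\sup_yEZ_y^2<\infty$, such that*

$$|\nu*\psi(y)|\le Z_y\sum_i\|\nu*\kappa_i\|_y$$

*for every $y$ and every finitely supported complex measure $\nu$ on $\Lambda$.*

*Proof. Step 1: frequency sets.* The set $U$ is symmetric. We may therefore take a symmetric bounded open neighbourhood $O$ of zero with $\partial O\subset U$. Put $B=\bar O$. Choose a symmetric compact $S\subset U$ and a number $\lambda_1$ with $\lambda<\lambda_1<|S|$.

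For small $\epsilon$, the set $T=(B+Q_\epsilon)\cup S$ satisfies $T+Q_\epsilon\subset O\cup U$, and $S+Q_\epsilon\subset U$. Choose smooth compactly supported functions as follows:

* $\hat\psi$ is supported in $O$ and equals one near the compact set $(B\setminus U)\cup\{0\}$;
* $\hat\kappa_1$ is supported in $U$ and equals $1-\hat\psi$ on $T+Q_\epsilon$;
* $\hat\kappa_2$ is supported in $U$ and equals one on $S+Q_\epsilon$.

Take $b,\eta,C_1$ from Lemma B and put $\eta'=\eta/(4b)^d$.

*Step 2: an operator with small mean trace.* Let $\mathcal K=L^2\{(1_T+\delta^{-1}1_S)d\omega\}$, and let $J:\mathcal K\to\mathcal P(T)$ be the inverse Fourier transform, which is a contraction. Let $\Pi_\Lambda$ project $\mathcal K$ onto the closure of the transforms $\hat\nu$ of finitely supported measures on $\Lambda$. Put $A=J\Pi_\Lambda J^*$, regarded as an operator on $L^2$. Then $0\le A\le I$ and $\operatorname{tr}(1_QA1_Q)=\int_Q\alpha$, where now

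$$\alpha(y)=\sup\{|J\hat\nu(y)|^2:\|\hat\nu\|_{\mathcal K}\le1\}\le|T|.$$

We show that $\alpha(0)\to0$ almost surely as $\delta\to0$ when the intensity is $\lambda_1$. We have $J\hat\nu(0)=\int\Theta\,d\nu$ for a fixed $\Theta\in\mathcal P(T)$. Given $\theta>0$, Lemma A(b) provides $F\in\mathcal P(T)$ with $\|\Theta-F\|\le\theta$ that vanishes at all but finitely many points of $\Lambda$. Lemma A(a) provides $F'\in\mathcal P(S)$ equal to $F$ on $\Lambda$. Hence

$$\Big|\int\Theta\,d\nu\Big|\le\Big|\int(\Theta-F)\,d\nu\Big|+\Big|\int F'd\nu\Big|\le(\theta+\delta^{1/2}\|F'\|)\|\hat\nu\|_{\mathcal K},$$

which proves the assertion. Fix $\delta$ so that $E\alpha(0)\le\eta'/2$ at intensity $\lambda_1$.

*Step 3: concentration.* We prove (S6) for this $\alpha$ at intensity $\lambda$. Distant points cannot now be discarded, so we average over added points, as in the sprinkling arguments of percolation theory.

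The functional $\Phi(\Lambda)=\int_Q\alpha$ lies between zero and $|T||Q|$. Adding a point enlarges the range of $\Pi_\Lambda$ by at most one dimension, so $0\le\nabla_x\Phi\le1$. Restrict all processes to a large cube $\Gamma$. Let $\Lambda'_t$ be an independent Poisson process of intensity $t$, put $t_1=\lambda_1-\lambda$, and define

$$\bar\Phi(\Lambda)=\frac1{t_1}\int_0^{t_1}E\{\Phi(\Lambda\cup\Lambda'_t)\mid\Lambda\}\,dt.$$

Monotonicity gives $\Phi\le\bar\Phi$ and $E\bar\Phi\le\eta'|Q|/2$. Also $0\le\nabla_x\bar\Phi\le1$. Differentiating the Poisson series shows that the derivative of the integrand in $t$ is $\int_\Gamma E\{\nabla_x\Phi(\Lambda\cup\Lambda'_t)\mid\Lambda\}dx$. Therefore, for every configuration,

$$\int_\Gamma(\nabla_x\bar\Phi)^2dx\le\int_\Gamma\nabla_x\bar\Phi\,dx\le|T||Q|/t_1.$$

Wu's inequality gives $\operatorname{pr}(\Phi>\eta'|Q|)\le e^{-c|Q|}$, with $c$ independent of $\Gamma$. As $\Gamma$ increases to $\mathbb R^d$, monotone convergence gives (S6).

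*Step 4: the inequality.* Put $\phi=\nu*\psi$, $\zeta_i=\nu*\kappa_i$ and $D(y)=\sum_i\|\zeta_i\|_y$. Then $\phi$ has spectrum in $B$, and (S7) holds. Define $N(z)$, $x^*$, $u$ and $G=u\phi$ as in Lemma C, with $|\phi(x^*)|=1$.

The measure $u\nu$ is again supported on $\Lambda$. Since $u$ has spectrum in $Q_\epsilon$, Step 1 gives

$$\widehat{u\nu}=\hat G+\widehat{u\zeta_1}\ \text{ on }T,\qquad\widehat{u\nu}=\widehat{u\zeta_2}\ \text{ on }S.$$

With $\theta=\|u\zeta_1\|+\delta^{-1/2}\|u\zeta_2\|$, it follows that

$$1-\theta\le|(J\widehat{u\nu},G)|\le\|\widehat{u\nu}\|_{\mathcal K}(AG,G)^{1/2}\le(1+\theta)/2.$$

Thus $\theta\ge1/3$, and the bound on $u$ gives $1\le Ce^{C_1N(z)}D(x^*)$. The proof now ends exactly as that of Lemma C. $\square$

*Proof of Theorem 1.* Let $\mathcal X_n=\{n^{1/d}X_i\}$ and let $\Omega$ be a centred ball. If $\lambda<\inf_\Omega f$, we can couple the design with $\Lambda$ so that $\Lambda\cap n^{1/d}\Omega\subset\mathcal X_n$ with probability tending to one. If $\lambda>\sup_\Omega f$, we can instead arrange $\mathcal X_n\cap n^{1/d}\Omega\subset\Lambda$. To do so, take a Poisson number of the $X_i$, with mean $(1\mp\theta)n$ for small $\theta$, and then delete or add points independently. All couplings are independent of $\xi$.

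Let $r_n$ be the asserted rate. Since $V_n(h)\ge\sigma^2/2$ when $n^{1/d}h$ is small enough, we always have $q_n\ge cn^{-2s/d}$.

*Upper bounds.* In case (i), take $j=0$ and $\Delta_n(h)=(nh^d)^{-1}$. In case (ii), take any $j$ with $\operatorname{supp}\mu\subset S_j$, and $\Delta_n(h)=n^{-2s/d}$. We show that, for $0<h\le1$,

$$\sup_{m\in\Sigma}|\hat m_{j,h}-m(0)|\le B_jh^s+|\Xi_h|+\mathcal E_h,\qquad E\mathcal E_h^2\le C\Delta_n(h),\tag{S8}$$

where $\Xi_h=\int_{\Omega_j}K_h(x)\xi(n^{1/d}x)dx$ and $B_j$ does not depend on $\mu$. In case (ii), the first inequality is asserted on the intersection of the coupling event with $\mathcal G_n=\{|\xi(t)|\le n\langle t\rangle\text{ for all }t\}$.

The kernel $K$ integrates to one and has vanishing moments of every positive order. Its rapid decay gives $|\int_{\Omega_j}K_hm-m(0)|\le Ch^s$ and $\int_{\Omega_j^c}|K_h|\le Ch^{s+1}$. From the latter bound and the support of $\hat K$,

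$$E\Xi_h^2\le C\{V_n(h)+h^{2s+2}\}.\tag{S9}$$

For $j=0$, put $w=K_h1_{\Omega_0}/f$ and expand $m$ at the origin, with remainder at most $C|x|^s$. Consider the sample means of

$$w(X_i)X_i^\iota\quad(|\iota|\le p),\qquad|w(X_i)||X_i|^s,\qquad w(X_i)e_i.$$

Each differs from its expectation given $\xi$ by a variable with second moment at most $C/(nh^d)$. These expectations are $1_{\{\iota=0\}}+O(h^s)$, $O(h^s)$ and $\Xi_h$, respectively. This proves (S8) for $j=0$, for every $d$ and $\mu$.

For $j\ge1$, use Lemma C with $S=S_j$, $\lambda=\lambda_j$ and $a=s+2d+1$, and couple on $2\Omega_j$. Since $\mu$ has compact support, the paths of $\xi$ have spectrum in $S_j$, and their suprema on unit cubes have all moments. Summing over cubes shows that $\operatorname{pr}(\mathcal G_n^c)$ decreases faster than any power of $n$. On $\mathcal G_n$ the true pair $(m,\xi)$ belongs to $\mathcal F_j$.

Take any $(\tilde m,\tilde\xi)\in\mathcal F_j$ and $y\in n^{1/d}\Omega_j$. Put $g(t)=(m-\tilde m)(n^{-1/d}t)$, let $P_y$ be its Taylor polynomial of degree $p$ at $y$, and let $\phi=\tilde\xi-\xi-P_y$. This function has spectrum in $S_j$, because $0\in S_j$.

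On $\mathcal X_n$ we have $\phi=g-P_y$, so $|\phi(x)|\le Cn^{-s/d}|x-y|^s$ there. Every other point of $\Lambda$ has $|x-y|\ge cn^{1/d}$, and at such a point the growth bounds give $|\phi(x)|\le Cn^{-s/d}|x-y|^{s+d+1}$. Lemma C therefore yields

$$|\phi(y)|\le Cn^{-s/d}Z'_y,\qquad Z'_y=Z_y\Big(\sum_{x\in\Lambda}\langle x-y\rangle^{-2d}\Big)^{1/2},$$

and $\sup_yE(Z'_y)^2<\infty$. Now $\phi(y)$ is the difference between the reconstructed and the true surface at $n^{-1/d}y$. So (S8) holds with $\mathcal E_h=Cn^{-s/d}\int|K_h(x)|Z'_{n^{1/d}x}\,dx$.

Put $h_*^{2s}=\min(1,2r_n)$. Since $V_n$ is nonincreasing, the definition of $q_n$ gives

$$V_n(h)+\Delta_n(h)\le Cr_n\qquad(h_*\le h\le1).\tag{S10}$$

Truncating $\hat m_{j,h_*}$ to $[-L,L]$ and using (S8)–(S10) gives $R_n=O_p(r_n)$.

*Lower bounds.* Suppose that $m_1\in\Sigma$ and $m_1(X_i)=F_1(n^{1/d}X_i)$ for all $i$, where

$$\Big|\int F_1\,d\nu\Big|^2\le\int|\hat\nu|^2d\mu\tag{S11}$$

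for every finitely supported real measure $\nu$. The conditional Gaussian laws of the data under $0$ and $m_1$ are then at Mahalanobis distance at most one. The two-point bound gives $R_n\ge c\,m_1(0)^2$.

First take $h^{2s}=\min(1,q_n/2)$, so that $V=V_n(h)\ge q_n/2\ge h^{2s}$. Put

$$F_1(t)=\frac{c\,h^s}{V}\int_{|\omega|\le(n^{1/d}h)^{-1}}e^{2\pi i\omega\cdot t}\mu(d\omega),\qquad m_1(x)=F_1(n^{1/d}x).$$

Derivatives of $m_1$ of order $l$ are bounded by $ch^s(2\pi/h)^l$. For small $c$, therefore, $m_1\in\Sigma$, and (S11) follows from the Cauchy–Schwarz inequality. Hence $R_n\ge cq_n$. This argument is valid for every $d$, and also when the whole surface is observed. Together with the upper bounds, it proves (3), part (ii) and the interpretation of $q_n$ in § 2.

For part (i), choose $f(0)<\lambda<W_-$ and couple on a centred ball $\Omega$ with $\sup_\Omega f<\lambda$. Put

$$h=n^{-1/(2s+d)},\qquad H=n^{1/d}h,\qquad g(t)=K(t/H),\qquad v(t)=\langle t/H\rangle^l,$$

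where $l$ is so large that $H^{d/2}n^{(p+1)/d}h^l\to0$. Apply Lemma D with $a=l+d$.

For large $n$, $\int g\,d\nu=\int g\cdot(\nu*\psi)$. Using $v(x)\le v(y)\langle x-y\rangle^l$ and the Cauchy–Schwarz inequality, we obtain, for finitely supported $\nu$ on $\Lambda$,

$$\Big|\int g\,d\nu\Big|^2\le\Gamma_n\sum_i\int\frac{|\nu*\kappa_i|^2}{v^2},\qquad\Gamma_n=C\int g(y)^2v(y)^2Z_y^2\,dy,\qquad E\Gamma_n\le CH^d.$$

By the Riesz representation theorem, there are $w_i$ with $\sum_i\|w_iv\|^2\le\Gamma_n$ and $\int g\,d\nu=\sum_i\int w_i\cdot(\nu*\kappa_i)$ for all such $\nu$. Define

$$F(t)=\operatorname{Re}\sum_i\int w_i(x)\kappa_i(x-t)\,dx.$$

Then $F=g$ on $\Lambda$, and the derivatives of $F$ up to order $p+1$ are bounded by $C\Gamma_n^{1/2}/v(t)$. For every finitely supported real $\nu$ on $\mathbb R^d$, Plancherel's theorem gives $|\int F\,d\nu|^2\le C\Gamma_n\int|\hat\nu|^2d\mu$.

Let $\chi$ be smooth, supported in $\Omega$ and equal to one near zero. Put

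$$m_1(x)=\theta h^s\big[\chi(x)K(x/h)+\{1-\chi(x)\}F(n^{1/d}x)\big],\qquad F_1=\theta h^sF.$$

On the coupling event, $m_1(X_i)=F_1(n^{1/d}X_i)$ for every $i$. Suppose also that $\Gamma_n\le MH^d$, which has probability at least $1-C/M$. By the choice of $l$, the second term in brackets tends to zero together with its derivatives up to order $p+1$. Also $h^{2s}H^d=1$. For small $\theta=\theta(M)$ and large $n$, therefore, $m_1\in\Sigma$ and (S11) holds. Thus $R_n\ge c\theta^2K(0)^2n^{-2s/(2s+d)}$. Since $M$ is arbitrary, part (i) follows. $\square$

## S2. PROOF OF THEOREM 2

*Rejection of a wrong spectrum.* Fix $j\ge1$ and a closed cube $B$, disjoint from $S_j$, with $|S_j\cup B|<f(0)$. Let $\mathcal A_j$ be the event that $\mathcal F_j$ is nonempty for some true $m\in\Sigma$. We claim that

$$\operatorname{pr}(\mathcal A_j)\le\epsilon_n(j,B)\{1+\mu(B)^{-1/2}\},\tag{S12}$$

where $\epsilon_n(j,B)\to0$ and does not depend on $\mu$.

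Take $|S_j\cup B|<\lambda<f(0)$, and couple so that the points of $\Lambda$ with $|x|\le cn^{1/d}$ belong to $\mathcal X_n$. Use the annihilating weights with $S'=S_j$, $S''=B$ and $a=s+2d+1$, and put

$$T_n=\sum_{x\in\Lambda,\ |x|\le cn^{1/d}}\nu_x\xi(x).$$

Suppose that $(\tilde m,\tilde\xi)\in\mathcal F_j$, and let $P$ be the Taylor polynomial at zero of $(\tilde m-m)(n^{-1/d}t)$. The weights annihilate $\tilde\xi+P$. At the points used in $T_n$ we have $|\xi-\tilde\xi-P|\le Cn^{-s/d}|x|^s$. At the others, $|\tilde\xi+P|\le Cn^{-s/d}|x|^{s+d+1}$. Hence, on the coupling event, $\mathcal A_j$ implies $|T_n|\le Cn^{-s/d}Z^*$.

On the event $Z^*\le n^{s/(2d)}$, the Fourier sum of the truncated weights has modulus at least $1/2$ on $B$ for large $n$. Given $\Lambda$, the real or imaginary part of $T_n$ is then Gaussian with variance at least $\mu(B)/8$. The bound on $|T_n|$ therefore holds with conditional probability at most $Cn^{-s/(2d)}\mu(B)^{-1/2}$. This proves (S12).

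*Choice of $J_n$.* List as $U_1,U_2,\dots$ the finite unions of closed rational cubes with volume exceeding $f(0)$. For each $(j,l)$, fix a closed cube $B_{jl}\subset U_l\setminus S_j$ of positive volume with $|S_j\cup B_{jl}|<f(0)$. Let $J_n\to\infty$ so slowly that

$$\sum_{j,l\le J_n}\epsilon_n(j,B_{jl})(1+|B_{jl}|^{-1/2})\to0.$$

This choice does not involve $\mu$.

In case (i), some $U_l$ lies in $U$, so $\mu(B_{jl})\ge c|B_{jl}|$ for all $j$. By (S12), with probability tending to one, $\hat\jmath=0$ for all $m$.

In case (ii), let $j^*$ be the first index with $\operatorname{supp}\mu\subset S_{j^*}$. The set $\mathcal F_{j^*}$ is nonempty on $\mathcal G_n$. Each earlier index admits a cube $B$ as above with $\mu(B)>0$. So, with probability tending to one, $\hat\jmath=j^*$ for all $m$.

*Choice of bandwidth.* We may now work with the fixed index $j=0$ or $j=j^*$, on an event of probability tending to one on which (S8) holds. If $\mu(\{0\})>0$, then $r_n$ is bounded away from zero and truncation proves the theorem.

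Otherwise $r_n\to0$. For each fixed $h$, the Riemann–Lebesgue lemma and dominated convergence give $E\Xi_h^2\to0$, and $E\mathcal E_h^2\to0$ as well. For $M\ge1$, let $k^*$ be the largest $k$ with $h_k\ge Mh_*$. For any $\theta>0$, Chebyshev's inequality and (S8)–(S10) give

$$\sum_{k\le k^*}\operatorname{pr}(|\Xi_{h_k}|+\mathcal E_{h_k}>h_k^s)\le o(1)+C\sum_{k\le k^*,\ h_k\le\theta}(r_nh_k^{-2s}+h_k^2)\le o(1)+C(M^{-2s}+\theta^2).$$

Outside the union of these events, $m(0)\in I_0\cap\dots\cap I_{k^*}$ for every $m\in\Sigma$. The selected midpoint then lies in $I_{k^*}$, so

$$|\hat m-m(0)|\le2(B_j+1)(2Mh_*)^s.$$

Letting $\theta\to0$ and $M\to\infty$ completes the proof. $\square$

## S3. PROOF OF THEOREM 3

*Part (i).* The bounds (3) hold for $d=1$, and the remaining lower bound in § S1 uses $d\ge2$ only through Lemma D. It suffices to prove that lemma on the line, allowing a third function $\kappa_3$.

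Take $O$ to be a small interval about zero and put $\kappa_3=\psi^{(k)}$. The hypothesis gives $\partial O\subset U$ and $|\hat\kappa_3|^2d\omega\le C\mu(d\omega)$. Steps 1–3 of Lemma D are unchanged.

Let $\phi=\nu*\psi$, $a_1=a+k$ and $D(y)=\sum_{i\le3}\|\nu*\kappa_i\|_y$. For an integer $z$, let $x^*$ maximize $|\phi|$ on $z+Q_1$. Taylor's formula with integral remainder, and equivalence of norms on polynomials of degree below $k$, give

$$|\phi(x)|\le C_3\langle x-z\rangle^{a_1}\{|\phi(x^*)|+\|\phi^{(k)}\|_z\}.\tag{S13}$$

Put $M=2^{a_1+1}C_3$ and $N_0=N_0(a_1,M,1)$. Call $z$ good if $\int_{z+Q_{2bN_0}}\alpha\le\eta N_0$.

Let $z$ be good. If $|\phi(x^*)|>\|\phi^{(k)}\|_z$, then (S13) allows Lemma B to be applied at $x^*$ with $N=N_0$, and Step 4 of Lemma D gives $|\phi(x^*)|\le CD(z)$. Otherwise this inequality is immediate. From (S13) and (S7),

$$|\phi(y)|\le C\langle y-z\rangle^{a_1+a}D(y).$$

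Let $R$ be a multiple of $2bN_0$, and divide $Q_R$ into intervals of length $4bN_0$. If $\int_{Q_R}\alpha\le\eta'|Q_R|$, at least one of them has a good centre. By (S6), the distance from $y$ to the nearest good integer $z$ has an exponential tail, uniformly in $y$. We may therefore take $Z_y=C\langle y-z\rangle^{a_1+a}$.

*Part (ii).* Let $S=\operatorname{supp}\mu$ consist of $l$ intervals. For $\epsilon<\min\{W/2,\operatorname{dist}(0,S)\}$, put $\lambda_0=W-\epsilon$ and $\lambda_1=W+3l\epsilon$.

At intensity $\lambda_1$, use the annihilating weights with $S'=S+Q_\epsilon$, $S''=\{0\}$ and $a=2$. By symmetry of $S'$ they can be taken real. Choose $M$ so that $\sum|\nu_x|\langle x\rangle\le M$ with probability at least $1/2$.

Let $\hat w_N$ be the probability density proportional to $\operatorname{sinc}(2\pi\omega/\epsilon)^{2N}$. Then $w_N$ is supported in $Q_{2N/\epsilon}$. As $N\to\infty$, we have $\sup_x|1-w_N(x)|/\langle x\rangle\to0$, and eventually $\int_{|\omega|>\epsilon}\hat w_N\le e^{-N}$. For large $N$, normalizing the numbers $\nu_xw_N(x)$ gives weights $c_x$ with

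$$\sum c_x=1,\qquad\sum|c_x|\le2M,\qquad\sup_{\omega\in S}\Big|\sum c_xe^{2\pi i\omega x}\Big|\le2Me^{-N}.\tag{S14}$$

Call an interval of length $4N/\epsilon$ favourable if its points carry real weights satisfying (S14). This event depends only on those points, and it has probability at least $1/2$ at intensity $\lambda_1$.

On such an interval, the Kullback–Leibler divergence of intensity $\lambda_1$ from intensity $\lambda_0$ is at most

$$(4N/\epsilon)(\lambda_1-\lambda_0)^2/\lambda_0\le C_2\epsilon N,$$

where $C_2$ depends only on $l$ and $W$. If $\pi_0$ is the probability of the event at intensity $\lambda_0$, the data-processing inequality gives $\frac12\log(1/\pi_0)\le C_2\epsilon N+\log2$. Hence $\pi_0\ge\frac14e^{-2C_2\epsilon N}$.

Take $N=\lceil s\log n\rceil$ and $H=n^{3C_2s\epsilon}$, with $\epsilon$ so small that $3C_2s\epsilon<1$. Since $f(0)>\lambda_0$, we can couple so that $\mathcal X_n$ contains a Poisson process of intensity $\lambda_0$ on $[0,(2p+1)H]$ with probability tending to one. Disjoint intervals are independent and $\pi_0H/N\to\infty$. So, with probability tending to one, each block $[2iH,(2i+1)H]$ $(i=0,\dots,p)$ contains a favourable interval. Denote its weights by $c^{(i)}$.

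The matrix with entries $\sum_xc_x^{(i)}(x/H)^r$ $(0\le i,r\le p)$ differs by $O(N/H)$ from a Vandermonde matrix whose nodes are bounded and at least one unit apart. Its inverse is therefore bounded. A bounded linear combination of the $c^{(i)}$ thus reproduces the value at zero of every polynomial of degree at most $p$.

Applied to the responses, these weights have bias $O\{(H/n)^s\}$ uniformly over $\Sigma$. By (S14), their standard deviation is $O(n^{-s})$. Hence $R_n=O_p(n^{-2s+6C_2s^2\epsilon})$, and choosing $\epsilon\le\tau/(6C_2s^2)$ proves the result. $\square$
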